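# The Size of Linear Relaxations That Imply de Farias's Facets of the p-Median Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Farias found an exponentially large family of facets of the p-median polytope with $m$ warehouses and $n$ clients. We ask how many inequalities a linear relaxation needs in order to imply this family when auxiliary variables are allowed. Let $s=\min\{m,n\}$, and let $p$ lie between a suitable constant and $s/2$. We show that the answer is $(s/p)^{\Theta(p)}$, up to a factor polynomial in $m$ and $n$. The lower bound persists when each inequality may be violated by a fixed $\varepsilon<1$, with constants depending on $\varepsilon$. It fails for semidefinite relaxations, for which size $n^4m^{O(\sqrt p\log p)}$ suffices.

**Keywords:** p-median, facility location, extended formulations, nonnegative rank, semidefinite programming

## 1 Introduction

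Consider warehouses $M=\{1,\dots,m\}$, of which at most $p$ may be opened, and clients $N=\{1,\dots,n\}$. The variable $y_i$ indicates that warehouse $i$ is open, and $x_{ij}$ that it serves client $j$. Let $LPS$ be the solution set of

$$\sum_{i\in M}x_{ij}\le 1,\qquad j\in N \tag{1}$$

$$0\le x_{ij}\le y_i\le 1,\qquad i\in M,\ j\in N \tag{2}$$

$$\sum_{i\in M}y_i\le p. \tag{3}$$

The *p-median polytope* $PS$ is the convex hull of the 0-1 points of $LPS$. Throughout, $s=\min\{m,n\}$.

Choose $N'\subseteq N$ with $q=|N'|\ge p+1$, and partition $M$ into nonempty sets $M'$ and $M_j$, $j\in N'$. De Farias [10] proved that

$$X\le p+(q-p)Y,\qquad\text{where}\quad X=\sum_{j\in N'}\ \sum_{i\in M_j\cup M'}x_{ij},\quad Y=\sum_{i\in M'}y_i, \tag{4}$$

defines a facet of $PS$. He separated these inequalities heuristically and found them effective in branch-and-cut. For other polyhedral work on the problem, see [2, 3, 20].

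Some exponential families of cuts can be built into a formulation at polynomial cost by adding variables. The odd cycle inequalities for stable sets are an example [19]. We ask whether (4) can be treated in this way, and if not, what it costs. We know of no earlier study of this question.

A *linear relaxation* is a system of linear equations and inequalities, in $(x,y)$ and any auxiliary variables, whose projection to $(x,y)$ contains $PS$. Its *size* is its number of inequalities. It *$\varepsilon$-implies* (4) if its projection satisfies (4) with $\varepsilon$ added to the right-hand side. When $\varepsilon=0$ we say that it *implies* (4). *Semidefinite relaxations* are defined likewise with linear matrix inequalities, and their size is the total order of the matrices. We prove three results.

- For $p\le s/2$, a linear relaxation of size $O(m^2n\,(s/p)^{3p})$ implies all of (4).
- For $p\ge2$, a semidefinite relaxation of size $n^4m^{O(\sqrt p\log p)}$ implies all of (4).
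- For fixed $\varepsilon<1$, and $p$ and $s-p$ larger than a constant depending on $\varepsilon$, every linear relaxation that $\varepsilon$-implies the inequalities (4) with $q=p+1$ has size $(s/p)^{\Omega(p)}$.

The last is the main result. Its range of $\varepsilon$ is best possible, since for $q=p+1$ Constraints (1) and (2) already give $X\le p+Y+1$. For $m=n=2p$, the smallest linear relaxation implying (4) has size $2^{\Theta(n)}$, while a semidefinite one of size $2^{O(\sqrt n\log^2n)}$ exists.

Strong lower bounds are known for the polytopes of many NP-hard problems [11], for parameterized versions [12], and for approximations [6, 13, 16]. They do not answer our question, because a relaxation that implies (4) is free to miss every other facet of $PS$.

The closest work concerns the odd set inequalities for matchings. Rothvoss [17] proved that they require exponential size, and Braun and Pokutta [7] treated relaxed right-hand sides. Sinha [18] obtained a bound of binomial type for odd sets of bounded cardinality, relaxed by a small constant. Recent exponential bounds for matchings [15] and for stable sets and other problems [16] also hold for semidefinite programs. By our second result, no argument that applies equally to semidefinite programs can give our lower bound.

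We borrow several ideas. From [17] come the random partition and the comparison of linear with quadratic growth. The use of information theory follows [7, 8, 18], and the conditioning in Section 3.3 is that of [5]. What we add is a family of point-inequality pairs for (4), and an analysis of it that covers every $\varepsilon<1$ and both constant and growing $s/p$.

Section 2 constructs the two relaxations. Section 3 proves the lower bound.

## 2 Relaxations That Imply the Inequalities

We use the theorem of Balas [4] that the convex hull of a union of polytopes, described by $f_1,\dots,f_t$ inequalities, is the projection of a system with at most $\sum_i(f_i+1)$ inequalities. Write $x(i,J)=\sum_{j\in J}x_{ij}$.

**Theorem 1** *If $p\le s/2$, a linear relaxation of size $O(m^2n\,(s/p)^{3p})$ implies all inequalities (4).*

**Proof** Suppose that $s=m$. Fixing $y$ to a 0-1 vector with at most $p$ ones leaves a product of simplices with $O(np)$ facets. There are at most $(em/p)^p\le(m/p)^{3p}$ such vectors, so Balas's theorem describes $PS$ itself within the stated size.

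Suppose now that $s=n$. We give one system of size $O(m^2n)$ for each of certain sets of at most $2p$ clients, and impose all of them together. There are at most $(en/2p)^{2p}\le(n/p)^{3p}$ such sets.

First, for each $N'$ with $p+1\le q<2p$, introduce new variables $z_i$ with

$$z_i\ge x_{ij}\ \ (j\in N'),\qquad z_i\ge x(i,N')-(q-p)y_i,\qquad \sum_{i\in M}z_i\le p.$$

This implies every inequality (4) with this $N'$, because $X-(q-p)Y\le\sum_iz_i$. To check validity at a 0-1 point, take each $z_i$ as small as its lower bounds permit. Then $z_i\le x(i,N')$. If $z_i=\max_{j\in N'}x_{ij}$ for all $i$, then $\sum_iz_i\le\sum_iy_i\le p$. Otherwise $z_i=x(i,N')-(q-p)$ for some $i$, and $\sum_iz_i\le q-(q-p)=p$.

Second, for each $J\subseteq N$ with $|J|=2p$, consider the $m+1$ polytopes

$$P_0=\{(x,y)\in LPS:\ x(i,J)\le py_i\ \ \forall i\},$$

$$P_k=\{(x,y)\in LPS:\ y_k=1,\ x(i,J)\le py_i\ \ \forall i\ne k\},\qquad k\in M.$$

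At a 0-1 point, at most one warehouse serves more than $p$ clients of $J$. So the convex hull of these polytopes contains $PS$, and we impose it by Balas's theorem.

Let $N'\supseteq J$. If $k\in M'$, then $Y\ge1$ on $P_k$, and (4) follows from $X\le q$. On each of the other polytopes, every $i\in M'$ satisfies

$$x(i,N')\le py_i+(q-2p)y_i=(q-p)y_i.$$

The warehouses outside $M'$ contribute at most $\sum_iy_i\le p$ to $X$, so (4) holds again. $\square$

The next proof uses Chebyshev polynomials in the manner of the certificates of Kurpisz, Potechin, and Wirth [14] for the minimum knapsack problem.

**Theorem 2** *If $p\ge2$, a semidefinite relaxation of size $n^4m^{O(\sqrt p\log p)}$ implies all inequalities (4).*

**Proof** Evaluate the Chebyshev polynomial of degree $d$ at $(p+1-2t)/(p-1)$, and divide by the value at $t=0$ to obtain $C(t)$. The divisor is at least $\frac12\big((\sqrt p+1)/(\sqrt p-1)\big)^d$. Hence, for some $d=O(\sqrt p\log p)$, we have $C(0)=1$, $C^2\le1$ on $[0,1]$, and $C^2\le p^{-3}$ on $[1,p]$. Put

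$$A(t)=(1-t)C(t),\qquad h(t)=\frac{1-(t-1)(pt-1)C(t)^2}{t}.$$

Then $1-A^2$ and $h$ are polynomials of degree at most $2d+2$ that are nonnegative on $[0,p]$. By the Markov-Lukács theorem, each has the form $s_0+t(p-t)s_1$, where $s_0$ and $s_1$ are sums of squares of polynomials of degree at most $d+1$.

Let $B=q-X$ and $\Lambda=B+(q-p)(pY-1)$. Both are nonnegative on $LPS$. For $\Lambda$, this follows from $X\le p+(q-1)Y$ and $q-1\le p(q-p)$. The slack of (4) equals

$$B+(q-p)(Y-1)=A(Y)^2\Lambda+\big(1-A(Y)^2\big)B+(q-p)\,Y(Y-1)\,h(Y).$$

At 0-1 points, $Y(Y-1)$ is the sum of $y_iy_{i'}$ over ordered pairs of distinct $i,i'\in M'$. By Farkas's lemma, each of $B$, $\Lambda$, $Y$, $p-Y$ and $y_i$ is a nonnegative combination of 1 and the slacks of (1)-(3). On the 0-1 points of $LPS$, the slack of (4) is therefore a sum of functions $gf^2$. Here $g$ is a product of at most four slacks of (1)-(3), and $f$ is a polynomial in $y$ of degree at most $d+1$.

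Take as the unknown a linear functional $\Phi$ on the span of all such functions on these points. Require $\Phi(1)=1$ and $\Phi(gf^2)\ge0$ for all $g$ and $f$, and project to $(\Phi(x_{ij}),\Phi(y_i))$. For each of the $O((mn)^4)$ choices of $g$, this is one matrix inequality of order at most $(m+1)^{d+1}$. Evaluation at any 0-1 point of $LPS$ is feasible, and every feasible $\Phi$ is nonnegative on the slack of (4). $\square$

## 3 The Lower Bound

**Theorem 3** *For every $\varepsilon\in[0,1)$ there are $c>0$ and $p_0$ with the following property. If $p_0\le p\le s-p_0$, then every linear relaxation that $\varepsilon$-implies all inequalities (4) with $q=p+1$ has size at least $(s/p)^{cp}$.*

An example shows the counting on which the proof rests.

**Example 1** For $m=4$, $n=3$ and $p=2$, take the inequality
$$x_{11}+x_{22}+x_{33}+x_{41}+x_{42}+x_{43}\le2+y_4$$
of [10]. It is tight at the point that opens warehouses 1 and 4 and serves all clients from warehouse 4. Warehouse 1 is idle there.

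More generally, let $q=p+1$ and open $p$ warehouses. Suppose that $h$ of them lie in $M'$ and serve $a+1$ clients of $N'$ each, and that every other $j\in N'$ is served from $M_j$. Then $ah-1$ open warehouses serve no client of $N'$, and the relaxed slack is $h-1+\varepsilon$. When $\varepsilon<1-1/a$, this function of $h$ is not a nonnegative combination of $1$, $h$ and $ah-1$. Terms that count pairs of these special warehouses grow quadratically in $h$, so they can carry little weight. $\square$

The proof shows that a small relaxation has essentially no other terms available. Logarithms are natural, and $\operatorname{Ent}$ denotes Shannon entropy. For the standard facts on entropy and Kullback-Leibler divergence that we use, see [9].

### 3.1 Configurations

Fix integers $a\ge2$ and $k\ge5$. Constants implied by $O(\cdot)$ in this section depend only on $a$ and $k$.

A *slot* is either a *hole*, which will stand for an open warehouse, or a *pigeon*, which will stand for a client of $N'$. Every hole is either a *hub* or a *blank*. Let $\Sigma$ be a set of slots, $V$ a set of warehouses, and $W$ a set of clients. A *configuration* is a pair $\omega=(\alpha,\beta)$, where

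$$\alpha=(\kappa:\text{holes}\to V,\ \ \chi:W\to\text{holes}),\qquad \beta=(\iota:\text{pigeons}\to W,\ \ \lambda:V\to\Sigma).$$

We call the values of $\kappa$ and $\iota$ *pointers*, and we call $\chi$ and $\lambda$ *tables*. A configuration is *proper* if $\kappa$ and $\iota$ are injective. Its *pattern* sends each hole $g$ to $\lambda(\kappa(g))$ and each pigeon $b$ to $\chi(\iota(b))$.

A uniform proper configuration with a given pattern can be drawn as follows. Choose the pointers injectively at random, write the prescribed values at those positions, and fill all other table entries independently and uniformly.

A *block* is a set of slots together with a perfect matching between its holes and its pigeons. Its *matching pattern* sends each slot to its partner.

The *core* $\Gamma$ consists of $k$ hubs, each with $a+1$ pigeons of its own, and $ak-1$ blanks. A *piece* is a hub together with its pigeons, or a single blank. A *part* is a union of pieces. It has *order* $h$ if it contains $h$ hubs and $ah-1$ blanks. Thus $\Gamma$ has order $k$.

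If $F$ has order $h$, then $\Gamma\setminus F$ has $(a+1)(k-h)$ holes and equally many pigeons, and we fix a matching that makes it a block. The pattern $\pi_F$ sends each hole of $F$ to itself and each pigeon of $F$ to its hub, and is the matching pattern on $\Gamma\setminus F$.

**Proposition 1** *Let $\Sigma$ consist of $\Gamma$ and some further blocks, with fewer than $p$ holes in all, and let $|V|=|W|=s-p-2$. Suppose that a linear relaxation of size $\sigma$ $\varepsilon$-implies all inequalities (4) with $q=p+1$. Then there are nonnegative functions $u_r(\alpha)$ and $v_r(\beta)$, $r=0,\dots,\sigma$, such that*

$$\sum_r u_r(\alpha)v_r(\beta)=h-1+\varepsilon \tag{5}$$

*whenever $(\alpha,\beta)$ is proper, has pattern $\pi_F$ on $\Gamma$ for some $F$ of order $h$, and has the matching pattern on the further blocks. These functions are invariant under permuting the hubs, the blanks, and the pigeons among themselves.*

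**Proof** Let $P$ be the number of holes, so that there are $P+1$ pigeons. Outside $V$ and $W$, fix $p-P$ disjoint *permanent* warehouse-client pairs, one of which is $(i_0,j_0)$. At least $P+2$ *spare* warehouses remain.

If $\kappa$ is injective, $\alpha$ defines a 0-1 point of $PS$. Open the permanent warehouses and the image of $\kappa$. Serve each $j\in W$ from $\kappa(\chi(j))$, each permanent client from its partner, and all other clients from $i_0$.

If $\iota$ is injective, $\beta$ defines an inequality (4). Let $N'$ consist of the permanent clients and the image of $\iota$, so that $q=p+1$. Distribute the warehouses as follows.

- A permanent warehouse goes to the set $M_j$ of its partner.
- A warehouse $i\in V$ goes to $M_{\iota(\lambda(i))}$ if $\lambda(i)$ is a pigeon, to $M'$ if it is a hub, and to $M_{j_0}$ if it is a blank.
- The first $P+1$ spare warehouses go, in increasing order, one each to the sets $M_j$ with $j$ in the image of $\iota$. The other spare warehouses go to $M'$.

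All sets of the partition are nonempty. Neither the point nor the inequality changes under the stated permutations. For the patterns in the statement, each $j\in N'$ is served from $M_j\cup M'$, and exactly $h$ warehouses of $M'$ are open. Hence $p+Y+\varepsilon-X=h-1+\varepsilon$.

The rest is the factorization argument of [6, 19]. Choose a solution of the relaxation above each 0-1 point. By Farkas's lemma, on the relaxation each relaxed slack is a nonnegative combination of 1 and the $\sigma$ slacks of the system. Let $v_r(\beta)$ be the multipliers, and let $u_r(\alpha)$ be the values of these $\sigma+1$ functions at the chosen solution. For noninjective pointers, set the functions to zero. $\square$

### 3.2 The Core

In this subsection $\Sigma=\Gamma$, $|V|,|W|\ge Q$, and $(u_r,v_r)$ is any finite family of nonnegative functions satisfying (5). The symbol $o(1)$ refers to $Q\to\infty$ with the other constants fixed, uniformly in $V$, $W$ and the family.

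For $F$ of order $h$, let $\mu_F$ be the uniform distribution on proper configurations with pattern $\pi_F$. Define a measure on pairs $(r,\omega)$ by

$$\nu_F(r,\omega)=\mu_F(\omega)\,u_r(\alpha)\,v_r(\beta).$$

Writing $|\rho|$ for the total mass of a measure $\rho$, we have $|\nu_F|=h-1+\varepsilon$. Expectations and entropies under $\rho$ refer to $\rho/|\rho|$.

The *trace* $T_F$ of a configuration on a part $F$ consists of the pointers of the slots in $F$, and the two tables with every value outside $F$ replaced by a star. Given a trace $T$, let $\mathcal A_T$ be the set of ways to complete $\alpha$ by pointing the remaining holes at starred warehouses and giving the starred clients values outside $F$. Injectivity is not required. Define $\mathcal B_T$ in the same way for $\beta$.

Let $F$ have order 1 or 2. The patterns $\pi_F$ and $\pi_\Gamma$ agree on $F$, and both map $F$ into $F$ and $\Gamma\setminus F$ into $\Gamma\setminus F$. So $T_F$ has the same law under $\mu_F$ and $\mu_\Gamma$. Given $T_F=T$, each of these distributions is uniform on the proper configurations in $\mathcal A_T\times\mathcal B_T$ with its own pattern. We consider only traces of positive probability.

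Call a trace *large* if at least half of each table is starred. Since $k\ge5$, each freely filled entry is starred with probability at least $3/5$. By Chebyshev's inequality, $T_F$ is large with probability $1-o(1)$.

**Proposition 2** *Let $F$ have order 1 or 2, let $T$ be a large trace on $F$, and let $\mu\in\{\mu_F,\mu_\Gamma\}$. For $f:\mathcal A_T\to[0,1]$ and $g:\mathcal B_T\to[0,1]$ with uniform averages $\bar f$ and $\bar g$,*

$$\mathbb E_\mu[f(\alpha)g(\beta)\mid T_F=T]=\bar f\,\bar g+O(Q^{-1/4}).$$

**Proof** Take $(\alpha,\beta)$ uniform on $\mathcal A_T\times\mathcal B_T$. Let $E$ be the event that it is proper and has the pattern of $\mu$. Given any injective pointers, $E$ prescribes a fixed number of independent table entries. Its conditional probability is thus a constant $\eta>0$ that depends only on $a$, $k$ and the order of $F$.

Put $\varphi=1_E-\eta$. Two applications of the Cauchy-Schwarz inequality give

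$$\big(\mathbb E[fg\varphi]\big)^4\le\mathbb E\prod_{i,j\in\{1,2\}}\varphi(\alpha_i,\beta_j),$$

where $\alpha_1,\alpha_2,\beta_1,\beta_2$ are independent and uniform. With probability $1-O(1/Q)$, all their pointers for slots outside $F$ are distinct. Given such pointers, the four factors read disjoint sets of table entries, so they are independent with mean zero.

Hence $\mathbb E[fg1_E]=\eta\bar f\bar g+O(Q^{-1/4})$. Dividing by the same estimate for $f=g=1$ gives the claim. $\square$

For a nonzero measure $\rho$ with $\rho\le\nu_F$ or $\rho\le\nu_\Gamma$, define the *deficiency*

$$\Delta_F(\rho)=\mathbb E_\rho\log\big(|\mathcal A_{T_F}||\mathcal B_{T_F}|\big)-\operatorname{Ent}_\rho(\omega\mid r,T_F)\ \ge 0.$$

It measures how far the configuration outside $F$ is from uniform once $r$ is known. Mass of small deficiency can be moved between the two patterns with little loss.

**Proposition 3** *Let $F$ have order 1 or 2, let $(\nu,\nu')$ be $(\nu_F,\nu_\Gamma)$ or $(\nu_\Gamma,\nu_F)$, and fix $0<\gamma\le1/10$. Suppose that $0\ne\rho\le\nu$ and $\Delta_F(\rho)\le\gamma^2\log Q$. For large $Q$, there is a measure $\rho'\le\nu'$, with $T_F$ large on its support, such that $|\rho'|\ge(1-\gamma)|\rho|-o(1)$ and*

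$$\Delta_F(\rho'')\le2\gamma\log Q+\log(1/|\rho''|)+O(1)\qquad\text{whenever }0\ne\rho''\le\rho'. \tag{6}$$

**Proof** Let $\mu$ and $\mu'$ be the distributions underlying $\nu$ and $\nu'$, and put $\theta=Q^{-\gamma}$.

For each $r$ and each large $T$, let $u^*$ be the greatest number such that $u_r\ge u^*$ on at least a fraction $\theta$ of $\mathcal A_T$. Put $u'=\min\{u_r,u^*\}$ on $\mathcal A_T$. The average of $u'$ is at least $\theta u^*$, and $u'\ne u_r$ on less than a fraction $\theta$ of $\mathcal A_T$. Define $v^*$ and $v'$ likewise. If $T$ is not large, put $u'=v'=0$. Let $\rho'=\mu'u'v'$, so that $\rho'\le\nu'$.

Suppose that a distribution on a finite set $\Omega$ gives probability $z$ to a subset of relative size at most $2\theta$. Then its entropy is at most $\log|\Omega|-z\log(1/2\theta)+\log2$. Apply this for each $(r,T)$ and average. Under $\rho/|\rho|$, the probability that $T_F$ is large and $u'v'\ne u_rv_r$ is then at most

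$$\frac{\Delta_F(\rho)+\log2}{\log(1/2\theta)}\le\gamma+o(1).$$

By (5), the traces that are not large have $\nu$-mass $o(1)$. Since $\rho\le\mu u_rv_r$, the measure $\mu u'v'$ has mass at least $(1-\gamma)|\rho|-o(1)$.

For each $r$ and large $T$ with $u^*v^*>0$, apply Proposition 2 to $u'/u^*$ and $v'/v^*$. Because $Q^{-1/4}\theta^{-2}=o(1)$, the conditional expectations of $u'v'$ under $\mu$ and under $\mu'$ are both $(1+o(1))\overline{u'}\,\overline{v'}$. The trace has the same law under both distributions, and the bound on $|\rho'|$ follows.

The same estimate gives

$$\rho'(\omega\mid r,T)\le2\theta^{-2}\mu'(\omega\mid T)=\frac{O(\theta^{-2})}{|\mathcal A_T||\mathcal B_T|}.$$

Let $0\neq\rho''\le\rho'$. In terms of the unnormalized marginals,
$$\rho''(\omega\mid r,T)\le\rho'(\omega\mid r,T)\,\frac{\rho'(r,T)}{\rho''(r,T)}.$$
By Jensen's inequality, the expected logarithm of the last ratio under $\rho''$ is at most $\log(|\rho'|/|\rho''|)$. Since $|\rho'|\le k$, this proves (6). $\square$

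Small deficiency is also preserved when parts are intersected. The passage from one coordinate to many in the next proof is the usual tensorization argument, as in [1].

**Proposition 4** *Let $\mathcal S$ be a nonempty family of parts of order 2, and let $F$ be a part of order 1 that contains their intersection $G$. Suppose that $0\ne\rho\le\nu_\Gamma$ and that every $T_H$, $H\in\mathcal S$, is large on the support of $\rho$. Then*

$$\Delta_F(\rho)=O\Big(1+\sum_{H\in\mathcal S}\Delta_H(\rho)\Big).$$

**Proof** Let $U$ be the uniform distribution on all configurations. For any part $J$, let $D_J$ be the expected divergence of $\rho(\cdot\mid r,T_J)$ from $U(\cdot\mid T_J)$.

Under $U(\cdot\mid T_J)$ the free pointers range over all positions, starred or not. Hence $\Delta_F(\rho)\le D_F$, and largeness gives $D_H\le\Delta_H(\rho)+O(1)$ for $H\in\mathcal S$. Since $T_G$ is a function of $T_F$, the chain rule gives $D_F\le D_G$. It suffices to prove

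$$\delta D_G\le\sum_{H\in\mathcal S}D_H,\qquad\text{where }\delta=\frac1{8|\Gamma|^2}. \tag{7}$$

Fix $r$ and $T_G$. Let $\xi_1,\xi_2,\dots$ be the pointers and table entries that $T_G$ does not reveal. Under $U(\cdot\mid T_G)$ they are independent and uniform, and the table entries range over the values outside $G$. The trace $T_H$ reveals a function $\phi_H(\xi_i)$ of each coordinate. Write $K(\cdot)$ for the divergence of the law of a variable from its law under $U(\cdot\mid T_G)$. We claim that, for any law of a single coordinate $\xi$,

$$\Theta:=\sum_{H\in\mathcal S}\big(K(\xi)-K(\phi_H(\xi))\big)\ge\delta K(\xi). \tag{8}$$

All summands are nonnegative. If $\xi$ is a pointer, its slot lies outside some $H$, and that summand equals $K(\xi)$.

Let $\xi$ be a table entry with law $z$, and let $S_H$ be its set of values outside $H$. The summand for $H$ is $z(S_H)$ times the divergence of $z(\cdot\mid S_H)$ from the uniform distribution on $S_H$. By Pinsker's inequality, it is at least $\frac12(z(g)-z(g'))^2$ for all $g,g'\in S_H$.

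Any two values $g,g'$ outside $G$ satisfy $g\notin H$ and $g'\notin H'$ for some $H,H'\in\mathcal S$. Since $k\ge5$, some hub lies outside $H\cup H'$, and hubs are values of both tables. Comparing $g$ and $g'$ with this hub gives $|z(g)-z(g')|\le2\sqrt{2\Theta}$. Bounding $K(\xi)$ by the chi-square divergence now gives $K(\xi)\le8|\Gamma|^2\Theta$, which is (8).

Return to the law $\rho(\cdot\mid r,T_G)$. The chain rule and convexity of divergence, followed by (8), give

$$\sum_HK(T_H)\le\sum_i\sum_HK(\phi_H(\xi_i)\mid\xi_{<i})\le(|\mathcal S|-\delta)\sum_iK(\xi_i\mid\xi_{<i})=(|\mathcal S|-\delta)K(\omega).$$

Averaged over $(r,T_G)$, this reads $\sum_H(D_G-D_H)\le(|\mathcal S|-\delta)D_G$, which is (7). $\square$

We can now make the counting in Example 1 rigorous.

**Proposition 5** *For every $\varepsilon\in[0,1)$ one can choose $a$, $k$ and $\gamma>0$ so that, for all large $Q$ and every family satisfying (5), some part $H$ of order 2 has $\Delta_H(\nu_H)>\gamma^2\log Q$.*

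**Proof** Choose $a\ge2$ and $k\ge5$ with

$$\frac{a\varepsilon}{a-1}+\frac4k<1. \tag{9}$$

Let $\gamma$ be small, and suppose that $\Delta_H(\nu_H)\le\gamma^2\log Q$ for all $H$ of order 2. Proposition 3 yields measures $\rho_H\le\nu_\Gamma$ that satisfy (6) and have mass at least $1+\varepsilon-2\gamma-o(1)$.

For each family $\mathcal S$ of parts of order 2, define on the support of $\nu_\Gamma$

$$\nu^{\mathcal S}=\nu_\Gamma\prod_{H\in\mathcal S}\frac{\rho_H}{\nu_\Gamma}\prod_{H\notin\mathcal S}\Big(1-\frac{\rho_H}{\nu_\Gamma}\Big).$$

Then $\sum_{\mathcal S}\nu^{\mathcal S}=\nu_\Gamma$ and $\sum_{\mathcal S\ni H}\nu^{\mathcal S}=\rho_H$. Call $\mathcal S$ *heavy* if it is nonempty and $|\nu^{\mathcal S}|\ge\gamma$. For a part $G$, let $w(G)$ be the sum of $|\nu^{\mathcal S}|$ over the heavy families with intersection $G$. There are $O(1)$ families, so

$$\sum_Gw(G)\le k,\qquad\sum_{G\subseteq H}w(G)\ge1+\varepsilon-O(\gamma)-o(1)\quad\text{for all }H\text{ of order 2}. \tag{10}$$

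If $\mathcal S$ is heavy and $H\in\mathcal S$, then (6) gives $\Delta_H(\nu^{\mathcal S})\le3\gamma\log Q$ for large $Q$. Let $F$ have order 1. By Proposition 4, every heavy $\mathcal S$ whose intersection lies in $F$ has $\Delta_F(\nu^{\mathcal S})\le C\gamma\log Q$, where $C$ depends only on $a$ and $k$. By concavity of conditional entropy, the sum of these measures, if nonzero, obeys the same bound.

Apply Proposition 3 to this sum, with $\sqrt{C\gamma}\le1/10$ in place of $\gamma$ and with $\nu'=\nu_F$. Since $|\nu_F|=\varepsilon$, we obtain

$$\sum_{G\subseteq F}w(G)\le\varepsilon+O(\sqrt\gamma)+o(1)\quad\text{for all }F\text{ of order 1}. \tag{11}$$

Now choose $H$ of order 2 and $F$ of order 1 uniformly at random. The ratio $\Pr[G\subseteq H]/\Pr[G\subseteq F]$ is 1 if $G$ is empty, 2 if $G$ is one hub with its pigeons, and $(2a-1)/(a-1)$ if $G$ is one blank.

Each piece lies in $H$ with probability at most $2/k$, and for two pieces these events are independent or negatively correlated. So $\Pr[G\subseteq H]\le4/k^2$ when $G$ has two or more pieces. Averaging (10) and (11) gives

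$$1+\varepsilon\le\frac{2a-1}{a-1}\,\varepsilon+\frac4k+O(\sqrt\gamma)+o(1).$$

For small $\gamma$ and large $Q$, this contradicts (9). $\square$

### 3.3 From the Core to the Polytope

It remains to hide $\Gamma\setminus H$ among many blocks of the same form. The index $r$ must then carry information about all of them.

**Proof of Theorem 3** Take $a$, $k$ and $\gamma$ from Proposition 5. Put $b=(a+1)k$ and $\ell=s-p-2$. Let $L\ge1$ satisfy

$$bL\le p,\qquad \ell/L\ge Q_1, \tag{12}$$

where $Q_1\ge3$ is a large constant depending on $\varepsilon$.

The blocks $\Gamma\setminus H$, for $H$ of order 2, are all isomorphic. Let $\Sigma$ consist of $\Gamma$ and $L-1$ further copies $B_1,\dots,B_{L-1}$ of this block. It has at most $bL-1<p$ holes. Given a relaxation of size $\sigma$, take $V$, $W$, $u_r$ and $v_r$ as in Proposition 1, and put $R=\sigma+1$.

Fix $H$ of order 2. Draw a uniform proper configuration on $\Sigma$ with pattern $\pi_H$ on $\Gamma$ and the matching pattern elsewhere. Then draw $r$ with probability $u_r(\alpha)v_r(\beta)/(1+\varepsilon)$, as (5) permits.

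The *pool* of a set of slots consists of the warehouses and clients whose table values lie in that set. Given the pools of $\Gamma,B_1,\dots,B_{L-1}$, the configurations on these pools are independent. Each is uniform among the proper ones with its prescribed pattern.

*Restriction to the core.* Choose $t\in\{1,\dots,L\}$ uniformly and independently. Let $I$ consist of

- the index $t$ and the pools of $\Gamma,B_1,\dots,B_{L-1}$;
- the $\alpha$-halves of the configurations on $B_1,\dots,B_{t-1}$;
- the $\beta$-halves of the configurations on $B_t,\dots,B_{L-1}$.

The number of proper configurations on a given pool is the same for every pattern. Therefore the joint law of $I$ and the configurations on the $B_i$ does not depend on $H$.

Given $I$, define functions $u_r^I$ and $v_r^I$ on the core by averaging $u_r$ over the unrevealed $\alpha$-halves of the $B_i$, and $v_r$ over the unrevealed $\beta$-halves. These halves belong to different blocks, so they are independent. Thus $u^I_rv^I_r$ is the average of $u_rv_r$ over the blocks.

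It follows that $(u_r^I,v_r^I)$ satisfies (5) on the pool of $\Gamma$, and this family does not depend on $H$. If $\nu^I_H$ is the corresponding measure of Section 3.2, then $\nu_H^I/(1+\varepsilon)$ is the conditional law of $r$ and the core configuration given $I$.

*The average deficiency.* We claim that

$$\mathbb E_I\,\Delta_H(\nu_H^I)\le\frac{2\log R}{L}+O(1). \tag{13}$$

List the $L$ blocks in the order $B_1,\dots,B_{t-1},\Gamma\setminus H,B_t,\dots,B_{L-1}$. Let $(\alpha_i,\beta_i)$ be the configuration on the $i$th block, and put $\boldsymbol\alpha=(\alpha_i)_i$ and $\boldsymbol\beta=(\beta_i)_i$. Let $Z$ consist of the pools of the listed blocks and the configuration on the pool of $H$.

By the invariance in Proposition 1, the law of $(r,Z,\boldsymbol\alpha,\boldsymbol\beta)$ is the same for every $t$. Moreover, knowing $I$ and the trace $T_H$ of the core configuration is the same as knowing $(t,Z,\alpha_{<t},\beta_{>t})$.

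Let $\mathcal A_i\times\mathcal B_i$ be the set of all configurations of the $i$th block on its pool, and put $\mathcal A=\prod_i\mathcal A_i$ and $\mathcal B=\prod_i\mathcal B_i$. Then $L$ times the left side of (13) equals

$$\mathbb E\log(|\mathcal A||\mathcal B|)-\sum_{i=1}^L\operatorname{Ent}(\alpha_i,\beta_i\mid r,Z,\alpha_{<i},\beta_{>i}).$$

Conditioning does not increase entropy, so the $i$th summand is at least

$$\operatorname{Ent}(\alpha_i\mid r,Z,\alpha_{<i},\boldsymbol\beta)+\operatorname{Ent}(\beta_i\mid r,Z,\boldsymbol\alpha,\beta_{>i}).$$

By the chain rule, and since $r$ takes at most $R$ values, the sum is at least

$$\operatorname{Ent}(\boldsymbol\alpha\mid Z,\boldsymbol\beta)+\operatorname{Ent}(\boldsymbol\beta\mid Z,\boldsymbol\alpha)-2\log R.$$

Each block has a fixed number of pointers, and its pool has room for them. So the proper configurations with the matching pattern form at least a constant fraction of $\mathcal A_i\times\mathcal B_i$. Given $Z$, the pair $(\boldsymbol\alpha,\boldsymbol\beta)$ is therefore uniform on a fraction $e^{-O(L)}$ of $\mathcal A\times\mathcal B$. Hence

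$$\operatorname{Ent}(\boldsymbol\alpha\mid Z,\boldsymbol\beta)\ge\operatorname{Ent}(\boldsymbol\alpha,\boldsymbol\beta\mid Z)-\mathbb E\log|\mathcal B|\ge\mathbb E\log|\mathcal A|-O(L).$$

The symmetric bound holds for $\boldsymbol\beta$, and (13) follows.

*Conclusion.* In each table, at least $\ell-bL$ entries are filled freely. Each of them falls in the pool of $\Gamma$ independently, with probability at least $1/L$. If $Q_1$ is large, then with probability at least $1/2$ this pool contains at least $Q=\ell/2L$ warehouses and at least $Q$ clients. Proposition 5 applies to every such $I$. Summing (13) over the $O(1)$ parts $H$ of order 2, we get

$$\frac{\gamma^2}{2}\log\frac{\ell}{2L}\le O\Big(\frac{\log R}{L}+1\Big).$$

For $Q_1$ large enough, this gives $\log R\ge c_1L\log(\ell/L)$, where $c_1>0$ depends only on $\varepsilon$.

Take $L=\min\{\lfloor p/b\rfloor,\lfloor\ell/Q_1\rfloor\}$. If $p_0\ge\max\{b,Q_1+2\}$, then $L\ge1$ and (12) holds. There are two cases.

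- If $L=\lfloor p/b\rfloor$, then $L\ge p/2b$ and $s/p=1+(\ell+2)/p\le\ell/L$.
- If $L=\lfloor\ell/Q_1\rfloor$, then $L\log(\ell/L)\ge\ell/2Q_1$, while $p\log(s/p)\le s-p\le2\ell$.

In both cases $\log R\ge2c\,p\log(s/p)$, for some $c>0$ depending only on $\varepsilon$.

Finally, $p\log(s/p)\ge p(s-p)/s\ge p_0/2$. After increasing $p_0$ we have $R\ge4$, and so $\sigma=R-1\ge\sqrt R\ge(s/p)^{cp}$. $\square$

The points used in Proposition 1 satisfy (1) and (3) with equality. Theorem 3 therefore also holds for the version of the problem in which every client is served and exactly $p$ warehouses are opened.

When $m=n$ and $p_0\le p\le n/2$, the polynomial factor in Theorem 1 can be absorbed, because $(n/p)^p\ge n$. The least size of a linear relaxation implying (4) is then $(n/p)^{\Theta(p)}$. The first construction in the proof of Theorem 1 describes all of $PS$ at such a size. In this range, up to a constant in the exponent, the single family (4) costs as much as the whole polytope.

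We have not determined that constant, and we do not claim matching bounds for $p>s/2$.
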